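# Almost Everywhere Divergence in Varying-Coefficient Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the varying-coefficient functional linear model of Cardot and Sarda, whose error is only assumed to be centered and uncorrelated with the predictor curve given a real covariate. With bounded data and a uniform covariate, we show that every estimator of the slope that is consistent in smooth models diverges, along a subsequence and at almost every value of the covariate, in some model with continuous conditional moments and zero slope. We then determine which assumptions on moduli of continuity allow pointwise consistent estimation: one modulus, fixed in advance, must control either the conditional covariance or the coefficients. If the conditional mean is assumed to be exactly linear in the curve, another estimator is consistent almost everywhere for all bounded distributions. In that case neither the exceptional null set nor the boundedness assumption can be dropped.

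**Short title:** Divergence in Varying-Coefficient Functional Regression

**Keywords:** Conditional Covariance Operator, Universal Consistency, Ill-Posed Problem, Modulus of Continuity, Orthogonal Series.

## 1 Introduction

Linear regression of a real response on a curve goes back to Ramsay and Dalzell (1991), and its prediction error is by now well understood: see for instance Cai and Hall (2006) and Crambes *et al.* (2009). Following the varying-coefficient approach of Hastie and Tibshirani (1993), Cardot and Sarda (2008) let the slope depend on a further real variable. In their application, a level of nitric oxide modifies the way in which one day's ozone curve predicts the next day's peak. A forecast is issued for the level observed that day, so the relevant error is the one made at a given value of this variable.

Let $H=L^2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We observe independent copies $(X_i,Z_i,Y_i)$ of a triple with values in $H\times[0,1]\times\mathbb R$ such that

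$$Y=a(Z)+\langle\alpha_Z,X\rangle+\varepsilon,\qquad \mathbb E(\varepsilon|Z)=0,\qquad \mathbb E(X\varepsilon|Z)=0. \tag{1}$$

Write $\eta_z$ and $\Gamma_z$ for the mean and the covariance operator of $X$ given $Z=z$. An estimator $\widehat\alpha_{n,z}$ is judged by $\|\widehat\alpha_{n,z}-\alpha_z\|_z$, where

$$\|\beta\|_z^2=\langle\Gamma_z\beta,\beta\rangle=\mathrm{Var}(\langle\beta,X\rangle|Z=z).$$

Whatever intercept is used, the square of this error is a lower bound for the excess prediction risk at $z$.

Cardot and Sarda (2008) prove that this error tends to zero for two estimators, under Hölder conditions on the conditional moments and with tuning parameters restricted by the Hölder exponents. Wu *et al.* (2010) obtain integrated consistency for sparsely observed curves when these moments are twice differentiable in $z$. One would expect such assumptions to be removable. Ordinary nonparametric regression needs no smoothness, either in integrated error (Stone, 1977) or at almost every point (Devroye, 1981). The same holds in (1) for a bounded response and a bounded *vector* $X$ with invertible $\Gamma_z$, since it suffices to plug in kernel estimators of the conditional moments.

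Our main result, Theorem 3.1, shows that for curves no method can remove them. Take any estimator that is consistent for the bounded, infinitely differentiable instances of (1). There is then a bounded instance, with $Z$ uniform and continuous conditional moments, in which

$$Y=a(Z)+\text{independent noise}\qquad\text{and}\qquad \limsup_{n\to\infty}\|\widehat\alpha_{n,z}\|_z=\infty\ \text{ a.s., for almost every } z .$$

This happens although the integrated error can be made to vanish for all bounded distributions. Theorem 3.2 turns the result into a necessary and sufficient condition on moduli of continuity. Theorems 2.1 and 3.3 settle the same question under the stronger assumption $\mathbb E(\varepsilon|X,Z)=0$, where the answer is different.

Several earlier works are related to ours. For deterministic ill-posed equations, Bakushinskii (1984) showed that convergent regularization requires knowledge of the noise level. This obstruction does not automatically carry over to statistical problems (Becker, 2011). Local averaging rules may fail when the conditioning variable is infinite-dimensional (Cérou and Guyader, 2006), whereas here that variable is uniform on an interval and the estimator is arbitrary. In finite dimension, the population version of local least squares obeys a maximal inequality, with a constant depending on the dimension (Culiuc and Treil, 2019; Petermichl *et al.*, 2019). The closest impossibility results concern tests of conditional independence (Shah and Peters, 2020; Boeken *et al.*, 2026), and the latter paper recovers testability from equicontinuity of one of two conditional laws. These results do not imply ours, because a dependence that misleads a test may be negligible for prediction.

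The proof combines three known devices. The first is to hide a confounder in the fine scales of $Z$, as in Robins and Ritov (1997) and Shah and Peters (2020). The second is to defeat an estimator by an inductive construction, as is done for ergodic forecasting (see Györfi *et al.*, 1998). The third is the use of a Hilbert-type matrix to make an orthogonal series diverge, which originates with Menshov (1923). The new step is a design in which consistency forces *any* estimator to run through the partial sums of such a series.

Section 2 introduces three estimators and their consistency properties. Section 3 contains the divergence theorem and the two characterizations. Consequences for tuning and testing are drawn in section 4, and section 5 concludes. All proofs are in the Appendix.

## 2 Consistent estimation of the slope

### 2.1 Classes of models

A *model* is a distribution satisfying (1), with Borel functions $a$ and $\alpha$, together with the following condition.

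**Condition 1.** For some unknown constant $C_1\ge1$, $\|X\|\le C_1$ and $|Y|\le C_1$ almost surely.

The next condition is assumed only where it is mentioned.

**Condition 2.** $\mathbb E(\varepsilon|X,Z)=0$.

Operators are measured in Hilbert–Schmidt norm, and $(e_j)_{j\geq 1}$ is the trigonometric basis of $H$. We use three subclasses of models.

- A model is *continuous* if $Z$ is uniform on $[0,1]$, the functions $a,\alpha,\eta,\Gamma$ are continuous in $z$, every $\Gamma_z$ is injective, and $\mathrm{Var}(\varepsilon|Z)$ is constant.
- A continuous model is *smooth* if these four functions are $C^\infty$ in $z$ and all the $\alpha_z$ lie in the span of one finite set of the $e_j$.
- A continuous model is *null* if $\alpha_z=0$ for all $z$ and $\varepsilon$ is independent of $(X,Z)$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ that vanishes exactly at zero. Given two moduli, $\mathcal C(\omega_1,\omega_2)$ is the set of continuous models for which

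$$\|\Gamma_z-\Gamma_{z'}\|\le C\omega_1(|z-z'|),\qquad |a(z)-a(z')|+\|\alpha_z-\alpha_{z'}\|\le C\omega_2(|z-z'|),$$

with a constant $C$ that may depend on the model. Each continuous model belongs to one of these classes, and each smooth model belongs to all of them.

An *estimator* is any sequence $\widehat\alpha_{n,z}$ of $H$-valued Borel functions of $z$ and of the first $n$ observations.

### 2.2 Three estimators

*Penalized local least squares.* Fix a modulus $\omega_0$, and put $h=n^{-1/2}$ and $\ell=\omega_0(h)+n^{-1/8}$. Let $\widehat\Gamma$ and $\widehat\Delta$ be the empirical covariance of $X$ and cross-covariance of $X$ and $Y$ among the observations with $|Z_i-z|\le h$ (both zero if there are none). Define

$$\widehat\alpha^{PL}_{n,z}=(\widehat\Gamma+\ell I)^{-1}\widehat\Delta .$$

This is the ridge analogue of the spline estimator of Cardot and Sarda.

*Global least squares.* Consider the predictors $f(z,x)=c(z)+\langle\beta(z),x\rangle$, where $(c,\beta)$ is a dyadic step function with values in a fixed countable dense subset of $\mathbb R\times H$. List them as $f_1,f_2,\dots$, with repetitions if needed, so that $|c_q(z)|+\|\beta_q(z)\|\le q$ for all $z$. Put $K_n=\max(1,\lfloor\frac18\log_2n\rfloor)$. We set $\widehat\alpha^{LS}_{n,z}=\beta_q(z)$, where $q\le K_n$ is the first minimizer of $\sum_{i\le n}(Y_i-f_q(Z_i,X_i))^2$.

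*A validated estimator.* Let $\mathcal P_k$ be the partition of $[0,1]\times H$ generated by the first $k$ sets of a countable base of its topology. Let $\widehat m_k$ be the function equal on each cell to the average of the responses in that cell, and put

$$\widehat D_n(q,k)=\frac1n\sum_{i=1}^n(f_q-\widehat m_k)^2(Z_i,X_i).$$

Starting from $T_0=0$, let $T_j$ be the first $n>T_{j-1}$ for which

$$\widehat D_n(q,k)+n^{-1/4}\le2^{-j}\quad\text{for some } q\le K_n \text{ and } j\le k\le K_n, \tag{2}$$

and let $(q_j,k_j)$ be the first such pair in lexicographic order. We set $\widehat\alpha^{V}_{n,z}=\beta_{q_j}(z)$ for $T_j\le n<T_{j+1}$, and $\widehat\alpha^{V}_{n,z}=0$ for $n<T_1$. Thus the linear predictor is updated only when a nonlinear one confirms it.

### 2.3 Their consistency

**Theorem 2.1**

*(i) In every model, $\int\|\widehat\alpha^{LS}_{n,z}-\alpha_z\|_z^2\,P_Z(dz)\to0$ a.s., where $P_Z$ is the law of $Z$.*

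*(ii) If $\min(\omega_1,\omega_2)=O(\omega_0)$ near zero, then in every model of $\mathcal C(\omega_1,\omega_2)$ and for every $z$, $\|\widehat\alpha^{PL}_{n,z}-\alpha_z\|_z\to0$ a.s.*

*(iii) In every model satisfying Condition 2, and for $P_Z$-almost every $z$, $\|\widehat\alpha^{V}_{n,z}-\alpha_z\|_z\to0$ a.s.*

None of these statements involves the decay or the spacing of the eigenvalues. In (ii), the known modulus has to control only one of the two components, and one need not know which.

## 3 The limits of pointwise consistency

Let $\nu$ be a Borel probability measure on $[0,1]$, describing where predictions are wanted. The main examples are Lebesgue measure and a point mass. We say that an estimator *converges in $\nu$-measure* in a model if

$$\int\mathbb P\big(\|\widehat\alpha_{n,z}-\alpha_z\|_z>t\big)\,\nu(dz)\longrightarrow0\quad\text{for all } t>0 .$$

It is *consistent $\nu$-almost everywhere* if $\|\widehat\alpha_{n,z}-\alpha_z\|_z\to0$ in probability for $\nu$-almost every $z$. The second property implies the first.

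### 3.1 Divergence almost everywhere

**Theorem 3.1** *Suppose that an estimator converges in $\nu$-measure in every smooth model in which $z\mapsto\alpha_z$ is not constant. Then there is a modulus $\omega_0$ with the following property. Let $\omega$ be any modulus such that $\omega(h)\ge\omega_0(h)$ for arbitrarily small $h>0$, for instance $\omega=\omega_0$. There is a null model in $\mathcal C(\omega,\omega)$, with infinitely differentiable curves $X$, in which for $\nu$-almost every $z$*

$$\|\widehat\alpha_{n,z}-\alpha_z\|_z\longrightarrow\infty\quad a.s. \tag{3}$$

*along a nonrandom sequence of sample sizes depending on $z$. Moreover, let $(X^*,Y^*)$ be a new observation drawn given $Z=z$. Along the same sequence, for every $t>0$,*

$$\sup_{y\in\mathbb R}\ \mathbb P\big(|Y^*-y-\langle\widehat\alpha_{n,z},X^*\rangle|\le t\ \big|\ \text{sample}\big)\longrightarrow0\quad a.s. \tag{4}$$

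By (4), the failure is not caused by rare curves. With any intercept, nearly all forecasts at $z$ are wrong by an arbitrarily large amount.

For Lebesgue measure the theorem applies to $\widehat\alpha^{LS}$, whose integrated error tends to zero in the very same null model. The sequence of sample sizes must therefore be allowed to depend on $z$.

The mechanism is as follows. Both $a(z)$ and the law of $X$ fluctuate on infinitely many scales. A sample cannot resolve the finest ones, and so it resembles a sample from a smooth model with a nonzero slope, which the estimator is bound to find. As $n$ grows, the scales are resolved one at a time, and the apparent regression functions are partial sums of an orthogonal series. These sums are small in mean square, but at almost every $z$ some of them are very large.

### 3.2 A necessary and sufficient condition

**Theorem 3.2** *Let $\Omega$ be a nonempty set of pairs of moduli, and let $\mathcal C(\Omega)$ be the union of the corresponding classes. For any $\nu$, the following are equivalent.*

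*(a) There is one modulus $\omega_0$ such that $\min(\omega_1,\omega_2)=O(\omega_0)$ near zero for each $(\omega_1,\omega_2)\in\Omega$.*

*(b) Some estimator satisfies $\|\widehat\alpha_{n,z}-\alpha_z\|_z\to0$ a.s., at every $z$, in every model of $\mathcal C(\Omega)$.*

*(c) Some estimator is consistent $\nu$-almost everywhere in every model of $\mathcal C(\Omega)$.*

The union of all Hölder classes satisfies (a), with $\omega_0(h)=1/\log(e^2/h)$. The class of all continuous models does not. Whenever consistency is possible on a class $\mathcal C(\Omega)$, penalized local least squares achieves it with nonrandom tuning parameters.

### 3.3 Exactly linear conditional means

The smooth models used to prove Theorem 3.1 satisfy (1), but they are not required to satisfy Condition 2. This is essential, in view of Theorem 2.1(iii). The next result shows how far that positive statement extends.

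**Theorem 3.3** *Suppose that an estimator converges in $\nu$-measure in every smooth model satisfying Condition 2.*

*(i) If $\nu$ is singular with respect to Lebesgue measure, there are a null model and a sequence $n_k\to\infty$ such that $\|\widehat\alpha_{n_k,z}\|_z\to\infty$ a.s., for $\nu$-almost every $z$.*

*(ii) The same conclusion holds for every $\nu$ if, in the null model, boundedness of $X$ is replaced by $\sup_z\mathbb E(\|X\|^2|Z=z)<\infty$.*

*In particular, an estimator that is consistent $\nu$-almost everywhere in all continuous models satisfying Condition 2 exists if and only if $\nu$ is absolutely continuous.*

## 4 Some comments on tuning and testing

### 4.1 Data-driven tuning parameters

Cardot and Sarda (2008) select their bandwidths, dimension and penalty by cross-validation. Theorem 3.1 covers the resulting estimators, as well as those given by any other selection rule. Each of them either fails in a smooth model or diverges almost everywhere in a null model.

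Since null models satisfy Condition 2, two natural requirements are also incompatible. An estimator may converge to the best linear predictor in all smooth models, as $\widehat\alpha^{PL}$ and $\widehat\alpha^{LS}$ do. It may be consistent almost everywhere in all models with a linear conditional mean, as $\widehat\alpha^V$ is. It cannot do both.

### 4.2 Testing whether the slope varies

Cardot and Sarda end their paper by asking for a test of the hypothesis that $\alpha_z$ does not depend on $z$. Such a test also needs more than continuity, even if its level is required only asymptotically and for each fixed distribution.

**Corollary 4.1** *Suppose that a sequence of tests rejects with probability tending to one in every smooth model with nonconstant $\alpha$. Then in some null model its rejection probability has upper limit one.*

## 5 Concluding remarks

For bounded data, integrated consistency in model (1) needs no regularity. Consistency almost everywhere can be obtained from a known modulus or from exact linearity, but not from continuity alone. Consistency at a prescribed point cannot be obtained even from continuity and exact linearity together.

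These results concern what can be guaranteed. The sample sizes in the constructions are very large, and the proof gives no explicit $\omega_0$ for a particular cross-validated estimator. Our curves are not conditionally Gaussian, and we do not know whether Theorem 3.3(i) remains true within Gaussian designs.

## Appendix: proofs

### Preliminary results

We use the following inequality (Pinelis, 1994, Theorem 3.5). The mean of $N$ independent centered variables in a separable Hilbert space, each of norm at most $b$, has norm at least $t$ with probability at most $2\exp(-Nt^2/(2b^2))$.

Euclidean norms and inner products are written $|x|$ and $x\cdot y$.

**Lemma A.1** *The $L\times L$ matrix with entries*

$$U_{Jj}=\frac{1}{L\sin\big(\pi(J-j+\frac12)/L\big)}$$

*is orthogonal, and $\sum_{j\le J}U_{Jj}\ge\pi^{-1}\log(2J+1)$ for every $J$.*

*Proof.* The classical identity $\sum_{i=0}^{L-1}\sin^{-2}(x+\pi i/L)=L^2\sin^{-2}(Lx)$, taken at $x=\pi/(2L)$, shows that the rows have norm one. For two distinct rows, use

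$$\frac1{\sin x\,\sin y}=\frac{\cot x-\cot y}{\sin(y-x)} .$$

The difference $y-x$ does not depend on $j$. The two sums of cotangents are equal, because $J-j$ runs through all residues modulo $L$. Hence the rows are orthogonal. Finally, $0<\sin x\le x$ on $(0,\pi)$ gives $\pi\sum_{j\le J}U_{Jj}\ge\sum_{i=0}^{J-1}(i+\frac12)^{-1}\ge\log(2J+1)$. ∎

Let $\mathbb T=\mathbb R/\mathbb Z$. Fix a $C^\infty$ function $\psi$ equal to one on $[0,1]$ and to zero outside $(-1,2)$. A *random function of frequency $N$* is

$$\Psi(z)=\sum_{j\in\mathbb Z}\Theta_j\,\psi(Nz-j)\pmod 1,\qquad z\in[0,1],$$

where the $\Theta_j$ are independent and uniform on $[0,1]$.

**Lemma A.2** *The function $\Psi$ is $C^\infty$, with Lipschitz constant at most $3N\sup|\psi'|$. Its values at points with mutual distances at least $3/N$ are independent and uniform on $\mathbb T$. A uniform sample $Z_1,\dots,Z_n$ fails to be separated in this way with probability at most $3n^2/N$.*

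*Proof.* The value $\Psi(z)$ involves only the indices $j\in(Nz-2,Nz+1)$. There are at most three of them, and these index sets are disjoint for separated points. The index $\lfloor Nz\rfloor$ has coefficient one, so $\Psi(z)$ is uniform. The last claim is a union bound over pairs. ∎

For $u\in\mathbb T$, put $w(u)=(\cos2\pi u,\sin2\pi u)$. Let $Q_u$ be the law giving mass $(1+x\cdot w(u))/4$ to each of the four points $x=(\pm1,0),(0,\pm1)$. If $\theta$ has law $Q_u$, then

$$\mathbb E\theta=w(u)/2,\qquad \mathbb E\theta\theta'=I_2/2. \tag{5}$$

If $u$ is itself drawn uniformly, $\theta$ is uniform on the four points.

### Asymptotic properties of the three estimators

*Proof of Theorem 2.1(i).* Let $f^*(z,x)=a(z)+\langle\alpha_z,x\rangle$. By (1), $\mathbb E(f^{*2}|Z)\le\mathbb E(Y^2|Z)$, and

$$\mathbb E(Y-f_q)^2=\mathbb E\varepsilon^2+\mathbb E(f_q-f^*)^2,\qquad \|\beta_q(z)-\alpha_z\|_z^2\le\mathbb E\big((f_q-f^*)^2|Z=z\big). \tag{6}$$

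We also have $\inf_q\mathbb E(f_q-f^*)^2=0$. Indeed, setting $(a,\alpha)$ to zero where $|a|+\|\alpha\|$ is large changes $f^*$ little in $L^2$. The resulting bounded function can be approximated in $L^2(P_Z;\mathbb R\times H)$ by our step functions, and $X$ is bounded.

Put $B_n=C_1K_n$. For $q,k\le K_n$ and $A\in\mathcal P_k$, consider the variables $(Y-f_q)^2$, $f_q^2$, $Y1_A$, $f_q1_A$ and $1_A$. There are $O(n)$ of them, all bounded by $4B_n^2$. By the exponential inequality and the Borel–Cantelli lemma, their empirical means differ from their expectations by

$$O(n^{-1/2}\log^3n)\quad\text{uniformly, a.s.} \tag{7}$$

Since $K_n\to\infty$, (6) and (7) prove (i).

*Proof of (ii).* Let $\overline\Gamma$ and $\overline\Delta$ be the covariance and cross-covariance given $|Z-z|\le h$. Put $\overline\alpha=(\overline\Gamma+\ell I)^{-1}\overline\Delta$ and $\delta=\overline\alpha-\alpha_z$. On this window,

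$$Y=a(z)+\langle\alpha_z,X\rangle+R+\varepsilon,\qquad |R|\le C\omega_2(h).$$

Hence $(\overline\Gamma+\ell I)\delta=\mathrm{Cov}(X,R\mid|Z-z|\le h)-\ell\alpha_z$. Taking the inner product with $\delta$ and applying the Cauchy–Schwarz inequality, we get

$$\langle\overline\Gamma\delta,\delta\rangle+\ell\|\delta\|^2\le C^2\omega_2(h)^2+\ell\|\alpha_z\|^2. \tag{8}$$

The law of total covariance gives $\Gamma_z\le\overline\Gamma+C\omega_1(h)I$. Therefore

$$\|\delta\|_z^2=O\big(\ell+\omega_1(h)+\omega_2(h)^2+\omega_1(h)\omega_2(h)^2/\ell\big).$$

This tends to zero, because $\omega_1\omega_2^2\le\min(\omega_1,\omega_2)\max(\omega_1,\omega_2)^2$ and $\ell\ge\omega_0(h)$.

Almost surely, the window eventually contains at least $\sqrt n/2$ observations. The exponential inequality, applied conditionally on their indices, gives

$$\|\widehat\Gamma-\overline\Gamma\|+\|\widehat\Delta-\overline\Delta\|=O(n^{-1/4}\log n)\quad a.s.$$

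By (8), $\|\overline\alpha\|=O(\ell^{-1/2})$. It follows that

$$\widehat\alpha^{PL}_{n,z}-\overline\alpha=(\widehat\Gamma+\ell I)^{-1}\big(\widehat\Delta-\overline\Delta-(\widehat\Gamma-\overline\Gamma)\overline\alpha\big)$$

has norm $O(\ell^{-3/2}n^{-1/4}\log n)=O(n^{-1/16}\log n)$ a.s. This proves (ii).

*Proof of (iii).* Now $f^*=\mathbb E(Y|Z,X)$. The martingale $m_k=\mathbb E(Y|\mathcal P_k)$ converges to $f^*$ almost surely and boundedly. Hence

$$\mathbb E\big((m_k-f^*)^2|Z=z\big)\to0\quad\text{for } P_Z\text{-almost every } z. \tag{9}$$

Put $\Phi(y,x,p)=(y^2-2xy)/p$, with $\Phi(0,0,0)=0$. Then

$$D(q,k):=\mathbb E(f_q-m_k)^2=\mathbb Ef_q^2+\sum_{A\in\mathcal P_k}\Phi\big(\mathbb EY1_A,\ \mathbb Ef_q1_A,\ \mathbb E1_A\big),$$

and $\widehat D_n(q,k)$ is the same expression with empirical means. For $q\le K_n$, all arguments of $\Phi$ lie in the convex cone $\{|x|,|y|\le B_np\}$, on which its partial derivatives are bounded by $4B_n^2$. For $k\le K_n$ there are at most $2n^{1/8}$ cells. By (7), almost surely for large $n$,

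$$\max_{q,k\le K_n}|\widehat D_n(q,k)-D(q,k)|\le n^{-1/4}.$$

For each $j$ there are $q$ and $k\ge j$ with $D(q,k)<2^{-j}$, so all the $T_j$ are finite. By (2), $D(q_j,k_j)\le2^{-j}$ for large $j$. Consequently $\sum_j\mathbb E((f_{q_j}-m_{k_j})^2|Z=z)$ is finite for $P_Z$-almost every $z$, the sample being held fixed. Since $k_j\to\infty$, (9), (6) and Fubini's theorem prove (iii). ∎

### A finite-dimensional block

Fix $k\ge1$, and put

$$r=2^k,\qquad c=\frac{3}{32\,r^2(r+1)} .$$

Choose a multiple $L=L_k$ of $r$ such that

$$c\log(2L/r)\ge2\pi(k^2+k+1). \tag{10}$$

A *label* is a triple $\lambda=(s,d,J)$ with $s=\pm1$, $0\le d\le r$ and $1\le J\le L$. There are $m=2(r+1)L$ labels. To each we attach the unit vector $\phi(\lambda)\in\mathbb R^L$ with coordinates

$$\phi_j(\lambda)=s\,1_{\{j=J\}}\ \text{ if } d=0,\qquad \phi_j(\lambda)=(-1)^dU_{Jj}\ \text{ if } d\ge1 .$$

Since $r$ is even and $U$ is orthogonal, a uniformly drawn label satisfies

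$$\mathbb E\phi=0,\qquad \mathbb E\phi\phi'=\frac{I_L}{L},\qquad \mathbb E(s\phi_j)=\frac1{(r+1)L}. \tag{11}$$

Divide $\mathbb T$ into $m$ equal arcs, one for each label. The *core* of a label is the concentric arc of length $(1-1/r)/m$. Let $p_\lambda$ be the indicator of the arc of $\lambda$, convolved with a fixed $C^\infty$ density supported in $[-1/(2rm),1/(2rm)]$. Then $\sum_\lambda p_\lambda=1$, $\int p_\lambda=1/m$, and $p_\lambda=1$ on the core of $\lambda$.

Take a $C^\infty$ bump supported inside a core, with values in $[0,r^{-2}]$ and integral $1/(4r^2m)$. It exists because a core has length at least $1/(2m)$. Define $g=g_k$ on the core of $(s,d,J)$ as $s$ times the translate of this bump, and set $g=0$ outside the cores. Thus $|g|\le4^{-k}$ and $\int g=0$.

Let $V_k$ be the union of the cores with $d\ge1$ and $J>L/r$. Its length is at least $1-3\cdot2^{-k}$.

The block has $L+1$ parameters $u_1,\dots,u_L,v\in\mathbb T$, called *phases*. Given the phases, draw independently:

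- a label $\Lambda$, with probabilities $p_\lambda(v)$;
- vectors $\theta_j$ with laws $Q_{u_j}$, for $j\le L$;
- a variable $B$ uniform on $[0,1]$;
- a vector $\zeta$ uniform on the $4L$ signed coordinate vectors of $\mathbb R^{2L}$.

Set

$$\xi=B\big(\phi_1(\Lambda)\theta_1,\dots,\phi_L(\Lambda)\theta_L\big)+\zeta\ \in(\mathbb R^2)^L,$$

so that $|\xi|\le2$. For $1\le l\le L$, put

$$b_l=c\,\big(w(u_1),\dots,w(u_l),0,\dots,0\big).$$

A phase is *free* if it is drawn uniformly and independently of the other phases. Whichever phases are free, the term $\zeta$ makes $\mathrm{Cov}(\xi)$ positive definite.

**Lemma A.3**

*(i) If all phases are free, $\xi$ and $g(v)$ are independent.*

*(ii) If $u_1,\dots,u_l$ are fixed and the other phases, including $v$, are free, then*

$$\mathbb E\xi=0,\qquad \mathrm{Cov}(\xi)=\frac{2}{3L}I_{2L},\qquad \mathrm{Cov}(\xi,g(v))=\frac{2}{3L}\,b_l .$$

*(iii) Let all phases be fixed, with $v\in V_k$ in the core of $(s,d,J)$. If $|b-b_J|\le1$, then*

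$$\sup_{y}\ \mathbb P(|b\cdot\xi-y|\le k)\le3/k .$$

*Proof.* Suppose that $v$ is free. Then $\Lambda=(s,d,J)$ is uniform, and $g(v)=sG$ with $G=|g(v)|$. Given $\Lambda=\lambda$, the density $mp_\lambda$ of $v$ equals $m$ on the core of $\lambda$ and zero on the other cores. Hence $G$ is independent of $\Lambda$, and $\mathbb EG=1/(4r^2)$.

(i) The $\theta_j$ are independent, symmetric, and independent of $(v,\Lambda)$. The law of $\xi$ given $(v,\Lambda)$ therefore depends only on $(d,J)$, which is independent of $(s,G)$.

(ii) The $\theta_j$ are still independent of $(v,\Lambda)$. By (5) and (11), $\mathbb E\xi=0$ and $\mathbb E\xi\xi'=(\frac13+1)I_{2L}/(2L)$. The $j$th pair of coordinates of $\mathbb E(\xi g(v))$ is

$$\mathbb EB\ \mathbb EG\ \mathbb E(s\phi_j)\ \mathbb E\theta_j=\frac{w(u_j)\,1_{\{j\le l\}}}{16r^2(r+1)L}=\frac{2c}{3L}\,w(u_j)\,1_{\{j\le l\}} .$$

(iii) Here $\Lambda=(s,d,J)$ with probability one. Write $b\cdot\xi=BT+b\cdot\zeta$, where $T$ is the inner product of $b$ with the unit vector $(\phi_j\theta_j)_{j\le L}$. Then $|T-T^0|\le1$, with

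$$T^0=(-1)^d\,c\sum_{j\le J}U_{Jj}\,w(u_j)\cdot\theta_j .$$

By (5), Lemma A.1 and (10),

$$|\mathbb ET^0|=\frac c2\sum_{j\le J}U_{Jj}\ge k^2+k+1,\qquad \mathrm{Var}(T^0)\le c^2\le1 .$$

Chebyshev's inequality gives $|T|\ge k^2$ with probability at least $1-k^{-2}$. Given $(T,\zeta)$, the variable $b\cdot\xi$ is uniform on an interval of length $|T|$. The probability in (iii) is thus at most $k^{-2}+2/k$. ∎

### Proof of Theorem 3.1

*Step 1: a family of models.* Split the basis $(e_j)$ into consecutive groups of sizes $2L_1,2L_2,\dots$ Let $\iota_k$ be the coordinate isometry from $\mathbb R^{2L_k}$ onto the span of the $k$th group, and put $\delta_k=4^{-k}\exp(-2L_1-\dots-2L_k)$.

Index the phases by the pairs $(k,l)$, $1\le l\le L_k+1$, in lexicographic order, the last phase of block $k$ being $v_k$. To each pair attach a random function $\Psi_{k,l}$, with a nonrandom frequency $N_{k,l}\ge3$ chosen in Step 2. These functions are independent. They are drawn once and serve to define the distribution of the data. We write $\mathbf E$ for averages over them.

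To generate one observation, draw $Z$ uniformly. Each phase is either free, and then drawn afresh for this observation, or *tied*, that is, set equal to $\Psi_{k,l}(Z)$. Given the phases, draw the blocks $\xi_k$ independently. With an independent $\varepsilon_0$ uniform on $[-1,1]$, set

$$X=\sum_k\delta_k\,\iota_k\xi_k,\qquad Y=\sum_kg_k(v_k)+\varepsilon_0. \tag{12}$$

Then $\|X\|\le1$ and $|Y|\le2$. The curves are $C^\infty$, because $|\langle X,e_j\rangle|\le e^{-j}$. Given $Z$, the pairs $(\xi_k,g_k(v_k))$ are independent. Hence $\Gamma_z$ is block diagonal with positive definite blocks, and so it is injective.

For a set $S$ of positive integers, let $M(S)$ be the distribution in which the blocks $k\in S$ have all their phases tied and all other phases are free. By Lemma A.3(i),

$$Y=a(Z)+\varepsilon,\qquad a(z)=\sum_{k\in S}g_k(\Psi_{k,L_k+1}(z)), \tag{13}$$

where $\varepsilon$ is centered and independent of $(X,Z)$.

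For $S'\subset\{1,\dots,k-1\}$ and $1\le l\le L_k$, let $M(S',k,l)$ be obtained from $M(S')$ by also tying the first $l$ phases of block $k$. Let $b_{k,l}(z)$ be the vector $b_l$ of that block at $u_j=\Psi_{k,j}(z)$. In this distribution only block $k$ is conditionally correlated with $Y$. By Lemma A.3(ii), (1) holds with

$$\alpha_z=\delta_k^{-1}\iota_kb_{k,l}(z),\qquad a(z)=\mathbb E(Y|Z=z).$$

Neither $\mathrm{Var}(Y|Z=z)$ nor $\|\alpha_z\|_z^2=2lc^2/(3L_k)$ depends on $z$, so $\mathrm{Var}(\varepsilon|Z)$ is constant. Only finitely many phases are tied, so the conditional moments are $C^\infty$. Thus $M(S',k,l)$ is a smooth model. Its slope is almost surely nonconstant, since $\Psi_{k,1}(0)$ and $\Psi_{k,1}(1)$ are independent and uniform.

*Step 2: frequencies and sample sizes.* Put $\gamma_k=2^{-k}/L_k$ and $N_{1,1}=3$. Suppose that the frequencies have been chosen up to $(k,l)$, with $l\le L_k$. Consider the event

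$$E_{k,l}(z)=\big\{\,|\delta_k\iota_k^*\widehat\alpha_{n,z}-b_{k,l}(z)|>1\,\big\},\qquad n=n_{k,l}.$$

In the model $M(S',k,l)$, this event implies $\|\widehat\alpha_{n,z}-\alpha_z\|_z^2>2/(3L_k)$. By the hypothesis and dominated convergence, we can choose $n_{k,l}$, larger than all earlier sample sizes, so that

$$\mathbf E\int\mathbb P_{M(S',k,l)}\big(E_{k,l}(z)\big)\,\nu(dz)\le\gamma_k$$

for each of the finitely many sets $S'\subset\{1,\dots,k-1\}$. We then require all later frequencies to be at least $3n_{k,l}^2/\gamma_k$. Each frequency is subject to finitely many such requirements, so the induction can proceed.

Now let $S$ contain $k$, and put $S'=S\cap\{1,\dots,k-1\}$. The distributions $M(S)$ and $M(S',k,l)$ differ only in that some phases later than $(k,l)$ are tied in the first and free in the second.

Condition on the functions $\Psi$ up to $(k,l)$ and on $Z_1,\dots,Z_n$, with $n=n_{k,l}$. By Lemma A.2, outside an event of probability at most $\gamma_k$, the $Z_i$ are separated for the smallest later frequency, hence for all later frequencies. The values of all later functions at the $Z_i$ are then independent and uniform, exactly as free phases are. After averaging over these later functions, the two samples have the same conditional law. The event $E_{k,l}(z)$ depends only on the sample and on the functions up to $(k,l)$. Therefore

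$$\mathbf E\int\mathbb P_{M(S)}\big(E_{k,l}(z)\big)\,\nu(dz)\le2\gamma_k\qquad(k\in S,\ l\le L_k). \tag{14}$$

*Step 3: the modulus.* When block $k$ is fully tied, its contributions to $a(z)$, $\eta_z$ and $\Gamma_z$ have norm at most $2\cdot4^{-k}$. By Lemma A.2 they are Lipschitz, with nonrandom constants. We can thus choose nonrandom numbers $1\ge h_1>h_2>\cdots$, tending to zero, such that the increments of these contributions between $z$ and $z'$ are at most

$$4^{1-k}\min(1,|z-z'|/h_k).$$

Define the modulus

$$\omega_0(h)=\sum_{k\ge1}2^{-k}\min(1,h/h_{k+1}).$$

Let $\omega$ be as in the theorem, and take $S=\{k:\omega(h_k)\ge2^{-k}\}$. If $\omega(h)\ge\omega_0(h)$ for some $h\in[h_{k+1},h_k]$, then $\omega(h_k)\ge\omega_0(h)\ge2^{-k}$. Hence $S$ is infinite.

For $k\in S$, concavity and monotonicity give

$$\min(1,h/h_k)\le\omega(h)/\omega(h_k)\le2^k\omega(h).$$

Summing over $k\in S$, we see that in $M(S)$ the increments of $a$, $\eta$ and $\Gamma$ are at most $4\omega(|z-z'|)$. Together with (13), this shows that $M(S)$ is a null model in $\mathcal C(\omega,\omega)$ for every realization of the functions $\Psi$.

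*Step 4: divergence.* Each value $\Psi_{k,L_k+1}(z)$ is uniform. By (14),

$$\mathbf E\int\sum_{k\in S}\Big(1_{\{\Psi_{k,L_k+1}(z)\notin V_k\}}+\sum_{l\le L_k}\mathbb P_{M(S)}\big(E_{k,l}(z)\big)\Big)\,\nu(dz)\le\sum_k5\cdot2^{-k}<\infty .$$

Fix a realization of the functions $\Psi$ for which the integral is finite. The corresponding $M(S)$ is the required model.

Indeed, the integrand is finite for $\nu$-almost every $z$. Fix such a $z$. For all large $k\in S$, the point $\Psi_{k,L_k+1}(z)$ lies in $V_k$, in the core of a label whose last coordinate we call $J_k$. Put $n_k=n_{k,J_k}$. By the Borel–Cantelli lemma, almost surely for all large $k\in S$, the vector $b=\delta_k\iota_k^*\widehat\alpha_{n_k,z}$ satisfies $|b-b_{k,J_k}(z)|\le1$.

Given the sample, $\langle\widehat\alpha_{n_k,z},X^*\rangle$ is the sum of $b\cdot\xi_k^*$ and of an independent variable. Lemma A.3(iii) gives

$$\sup_y\ \mathbb P\big(|\langle\widehat\alpha_{n_k,z},X^*\rangle-y|\le k\ \big|\ \text{sample}\big)\le3/k .$$

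Since $|Y^*|\le2$, this proves (4). Taking for $y$ the conditional mean gives $\|\widehat\alpha_{n_k,z}\|_z^2\ge k^2(1-3/k)$, which proves (3). ∎

### Proofs of Theorem 3.2 and Corollary 4.1

Theorem 2.1(ii) shows that (a) implies (b), and (b) clearly implies (c). Assume (c). The class $\mathcal C(\Omega)$ contains all smooth models, so Theorem 3.1 provides a modulus $\omega_0$. For $(\omega_1,\omega_2)\in\Omega$, the function $\omega=\min(\omega_1,\omega_2)$ is a modulus, and $\mathcal C(\omega,\omega)\subset\mathcal C(\Omega)$. By (c), no model of this class can satisfy (3) for $\nu$-almost every $z$. Hence $\omega(h)<\omega_0(h)$ for all small $h>0$, which gives (a).

For the corollary, let $\tau_n\in\{0,1\}$ indicate rejection. The estimator $\tau_n\widehat\alpha^{PL}_{n,z}$ satisfies the hypothesis of Theorem 3.1. In the resulting null model, (3) gives a nonrandom sequence along which, almost surely, $\tau_n=1$ eventually. ∎

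### Proof of Theorem 3.3

We use simpler blocks, of dimension two and with two phases $u,v$. Given the phases, draw $\theta$ from $Q_u$ and, independently, $s=\pm1$ with probabilities $(1\pm\cos2\pi v)/2$. Put $\xi=s\theta$. We need three properties.

- Whichever phases are free, $\mathbb E\xi\xi'=I_2/2$ and $|\mathbb E\xi|\le1/2$, so that $\mathrm{Cov}(\xi)\ge I_2/4$.
- If both phases are free, $\xi$ is independent of $v$.
- If $u$ is fixed and $v$ is free, then $\xi$ is uniform on the four points, $\mathbb E(\cos2\pi v|s,\theta)=s/2$ and $\mathbb E(s|\xi)=w(u)\cdot\xi$. Hence $\mathbb E(\cos2\pi v|\xi)=w(u)\cdot\xi/2$.

With $\iota_k$ now mapping onto the span of $e_{2k-1}$ and $e_{2k}$, replace (12) by

$$X=\sum_k\sigma_k\,\iota_k\xi_k,\qquad Y=\sum_k4^{-k}\cos2\pi v_k+\varepsilon_0 .$$

The scale $\sigma_k$ has the default value $\sigma_k^0=32^{-k}/2$, and will be enlarged at stage $k$. The phases are ordered $u_1,v_1,u_2,v_2,\dots$

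At stage $k$, let $M_k$ be the following distribution. The blocks $j<k$ are fully tied and have their enlarged scales. The phase $u_k$ is tied to $\Psi_{k,1}$. All later phases are free, and $\sigma_j=\sigma_j^0$ for $j\ge k$. By the three properties, $M_k$ is a smooth model satisfying Condition 2, with

$$\alpha_z=8^k\iota_kw(\Psi_{k,1}(z)),\qquad \|\alpha_z\|_z^2=16^{-k}/8 .$$

Choose $n_k>n_{k-1}$ such that the event $E_k(z)=\{|\iota_k^*\widehat\alpha_{n_k,z}-8^kw(\Psi_{k,1}(z))|>1\}$ satisfies

$$\mathbf E\int\mathbb P_{M_k}(E_k(z))\,\nu(dz)\le2^{-k}.$$

Require all later frequencies to be at least $3n_k^22^k$, and put $\pi_k=2^{-k}/n_k$. Then enlarge $\sigma_k$ as follows.

- In case (i), take a compact set $F_k$ of Lebesgue measure zero with $\nu(F_k)\ge1-2^{-k}$. Let $\sigma_k$ be a $C^\infty$ function of $Z$ with values in $[\sigma_k^0,4^{-k}]$, equal to $4^{-k}$ on $F_k$ and to $\sigma_k^0$ outside a set of length at most $\pi_k$.
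- In case (ii), put $F_k=[0,1]$. Draw $\sigma_k$ independently for each observation, equal to $4^{-k}\pi_k^{-1/2}$ with probability $\pi_k$ and to $\sigma_k^0$ otherwise.

Let $M$ be the distribution with all phases tied and all scales enlarged. In both cases $\mathbb E(\sigma_k^2|Z)\le2\cdot16^{-k}$, so the conditional moments are uniformly convergent series of continuous functions. Hence $M$ is a null model, with $X$ bounded in case (i) and $\mathbb E(\|X\|^2|Z)$ bounded in case (ii).

Among the first $n_k$ observations, some scale $\sigma_j$ with $j\ge k$ differs from its default value with probability at most $n_k\sum_{j\ge k}\pi_j\le2^{1-k}$. Together with the comparison in Step 2 above, this gives

$$\mathbf E\int\mathbb P_M(E_k(z))\,\nu(dz)\le4\cdot2^{-k}.$$

Fix a realization of the functions $\Psi$ for which the sum over $k$ of these integrals is finite. For $\nu$-almost every $z$, almost surely and for all large $k$, we have $z\in F_k$ and $E_k(z)$ fails. On $F_k$, the $k$th block of $\Gamma_z$ is at least $16^{-k}I_2/4$. Therefore

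$$\|\widehat\alpha_{n_k,z}\|_z\ge(8^k-1)\,4^{-k}/2\longrightarrow\infty .$$

This proves (i) and (ii). For the last assertion, use Theorem 2.1(iii) when $\nu$ is absolutely continuous. Otherwise apply (i) to the normalized singular part of $\nu$. ∎
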